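# Closed cavity equations and equilibration in convex flow networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground states of sparse random networks carrying real currents, with strictly convex, superlinear link costs and convex costs on the net outflow of each node. The cavity recursion, which acts on distributions over functions, is shown to close on a single function of two real variables. This function gives the limiting energy when the node costs have bounded slopes. For resource allocation with quadratic cost, Gaussian capacities of positive mean and fixed connectivity $c\ge3$, we prove that it is again exact, and that the energy and the relaxation rate of the recursion are analytic in the mean capacity. On the Bethe lattice, the saturated nodes of this model have a sharp percolation threshold. The threshold decides whether the recursion terminates in finite time, but produces no cusp in the rate.

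---

The cavity method answers two kinds of question about optimization on sparse networks. As an equation for probability distributions, it predicts the typical optimum. As a rule for updating messages, it shows how fast local exchanges approach that optimum. Both uses become difficult for continuous variables, since a message is then a function and the order parameter is a distribution over functions.

Wong and Saad met this difficulty in the problem of resource allocation [1,2], as did Aldous for flows through disordered networks [3]. They solved the equations numerically, with populations of discretized functions. Reference [1] reported a cusp in the relaxation rate, at a mean capacity near 0.45 for connectivity 3, and related it to the percolation of saturated nodes. This raises two questions. Can the functional equation be reduced exactly? Does this convex problem have a dynamical transition?

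Exact reductions are known in simpler settings. In load balancing without transportation costs, the recursion splits into one scalar equation for each load level [5]. In Ising hysteresis, it closes on the probability that a spin flips while its ancestor is held fixed [6]. General rigorous results for diluted continuous spins keep the functional order parameter, and assume high temperature or subcritical connectivity [4]. Convergence of message passing has been analyzed under diagonal dominance [7], for piecewise linear costs [8], and for electrical flows with equality constraints [9]. With quadratic cost, resource allocation is also equivalent to the divisible sandpile, whose stabilization is studied in Refs. [10,11]. Its toppled sites have a nontrivial percolation transition on $\mathbb Z^d$, $d\ge2$ [12]. None of these works determines the relaxation rate of Ref. [1].

In this paper we answer both questions at zero temperature. The derivative of a message is a monotone curve relating current to price. Prices add in series at a fixed current, and currents add in parallel at a fixed price [13]. Our observation is that the probability for the curve to pass below a given point describes both operations, so it obeys a closed equation (Theorem 1). For the model of Ref. [1], the linearized equation is an explicit integral operator, from which we prove that the relaxation rate is analytic (Theorem 2). We then establish the percolation transition and identify what it changes (Theorem 3).

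We begin with general costs. The network has $N$ nodes and connectivity matrix $\mathcal A_{ij}$. A current $y_{ij}=-y_{ji}$ flows from $j$ to $i$, and $s_i=-\sum_j\mathcal A_{ij}y_{ij}$ is the net outflow of node $i$. The energy is

$$E=\sum_{(ij)}\mathcal A_{ij}\,\phi_{ij}(y_{ij})+\sum_i\psi_i(s_i).\tag{1}$$

The link costs and the node costs are two independent families of i.i.d. random functions. Angle brackets denote averages over the disorder.

Each $\phi$ is finite, even, strictly convex, and differentiable except possibly at 0. It vanishes at 0 and is bounded below by a fixed superlinear function. Anharmonic and frictional terms are thus allowed.

Each $\psi$ is convex and nondecreasing. Node costs are called *soft* if their slopes lie in a fixed interval $[0,L]$ and $\langle|\psi(0)|\rangle<\infty$. They are called *hard* if $\psi_i(s)=0$ for $s\le\lambda_i$ and $\psi_i(s)=\infty$ otherwise, where $\lambda_i$ is the capacity.

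Connectivities are bounded, and the neighborhood of a uniformly chosen node converges in law to a random tree. Its root has $c$ branches, and every other node independently has $K$ descendants, where $K+1$ has the size-biased law of $c$. Random networks with a prescribed connectivity profile are examples. Hard costs are considered only for fixed $c\ge3$, when $K=c-1$.

Let $F_t(y)$ be the vertex free energy of a tree of $t$ generations from which a current $y$ is drawn. Up to additive constants, the zero-temperature recursion of Ref. [1] is

$$F_{t+1}(y)=\min_{y_1,\dots,y_K}\Big\{\psi\Big(y-\sum_ky_k\Big)+\sum_k\big[F_{t,k}(y_k)+\phi_k(y_k)\big]\Big\},\tag{2}$$

where the $F_{t,k}$ are independent copies of $F_t$. We always start from $F_0=0$.

Primes on convex functions denote left derivatives, and stars denote Legendre transforms. The *supply* of $F$ at price $v$ is $\sigma_F(v)=\sup\{y:F'(y)\le v\}\in[-\infty,\infty]$. It is the right derivative of $F^*$, and

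$$\sigma_F(v)\ge y\iff F'(y)\le v.\tag{3}$$

For a hard cost, $\sigma_\psi(v)$ equals $\lambda$ if $v\ge0$ and $-\infty$ otherwise. The reduced order parameter is

$$H_t(y,v)=P[F_t'(y)\le v].$$

**Theorem 1.** *(a) For each $v$, let $Y_1(v),Y_2(v),\dots$ be independent real random variables with*

$$P[Y_k(v)\ge z]=\big\langle H_t\big(z,v-\phi'(z)\big)\big\rangle.\tag{4}$$

*Take them independent of $\psi$, $K$ and $c$. Then $H_t$ obeys the closed recursion*

$$H_{t+1}(y,v)=P\Big[\sigma_\psi(v)+\sum_{k=1}^KY_k(v)\ge y\Big].\tag{5}$$

*The least equilibrium price $u$ of a node fed by $c$ trees of $t$ generations, and the current $y$ in a link joining two such trees, have the conditional laws*

$$P[u\le v\,|\,\psi]=P\Big[\sigma_\psi(v)+\sum_{k=1}^cY_k(v)\ge0\,\Big|\,\psi\Big],\qquad P[y\ge z\,|\,\phi]=P[A+\phi'(z)\le\tilde A\,|\,\phi].\tag{6}$$

*The second formula holds for almost every $z$. In it, $A$ and $\tilde A$ are independent, with distribution functions $H_t(z,\cdot)$ and $H_t(-z,\cdot)$.*

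*(b) Using these laws, define*

$$e_t=-\langle\psi^*(u)\rangle-\tfrac12\langle c\rangle\big\langle y\phi'(y)-\phi(y)\big\rangle.\tag{7}$$

*For soft costs, $\lim_N\langle\min E\rangle/N=\lim_te_t$. The law of the optimal current in a uniformly chosen link converges to the $t\to\infty$ limit of the law given by Eq. (6).*

*Proof.* (a) Let $Y_k$ be the supply of $F_{t,k}+\phi_k$. By Eq. (3), $Y_k(v)\ge z$ exactly when $F_{t,k}'(z)\le v-\phi_k'(z)$. This gives Eq. (4).

Equation (2) is an infimal convolution, so

$$F_{t+1}^*=\psi^*+\sum_k(F_{t,k}+\phi_k)^*.$$

The terms of the last sum are finite and differentiable. Hence $\sigma_{F_{t+1}}(v)=\sigma_\psi(v)+\sum_kY_k(v)$. The summands are independent and are all evaluated at the same price, so Eq. (3) gives Eq. (5).

The price $u$ is the least minimizer of $\psi^*+\sum_{k\le c}(F_{t,k}+\phi_k)^*$. The current minimizes $F_t(y)+\tilde F_t(-y)+\phi(y)$, with $\tilde F_t$ an independent copy. The signs of the one-sided derivatives of these two functions give Eq. (6).

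(b) The dual of Eq. (1) is $D(u)=-\sum_i\psi_i^*(u_i)-\sum_{(ij)}\mathcal A_{ij}\phi_{ij}^*(u_i-u_j)$. For any currents and prices,

$$\begin{aligned}E(y)-D(u)={}&\sum_i\big[\psi_i(s_i)+\psi_i^*(u_i)-u_is_i\big]\\&+\sum_{(ij)}\mathcal A_{ij}\big[\phi_{ij}(y_{ij})+\phi_{ij}^*(u_i-u_j)-y_{ij}(u_i-u_j)\big].\end{aligned}\tag{8}$$

Every bracket is nonnegative, and all vanish at an optimal pair [13]. A link bracket vanishes exactly when $y_{ij}=g_{ij}(u_i-u_j)$. Here $g=(\phi^*)'$ is continuous, and is bounded on $[-L,L]$ by a fixed constant.

For a finite set $B$ of nodes, let $u^B$ be the least maximizer of the terms of $D$ that involve $B$, with $u=0$ outside $B$. Let $s^B$ be the corresponding outflows. On a tree, this boundary condition is $F_0=0$.

Since $D$ is supermodular, the least maximizer exists [14]. For $B\subset B'$, supermodularity also makes $\min(u^B,u^{B'})$ a maximizer for $B$. Thus $0\le u^B\le u^{B'}\le L$. On the infinite tree, prices and currents therefore converge as $B$ grows, to limits independent of the exhausting sequence.

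On the finite network, let $B_t(i)$ be the ball of radius $t$ about $i$. Put $\hat u_i=u_i^{B_t(i)}$ and $\hat y_{ij}=g_{ij}(\hat u_i-\hat u_j)$. For this pair the link brackets vanish. Since $\hat u_i$ is a subgradient of $\psi_i$ at $s_i^{B_t(i)}$, the bracket of node $i$ is at most $L|\hat s_i-s_i^{B_t(i)}|$. This bound is local and uniformly bounded, and on the tree it tends to zero with $t$. Hence

$$\lim_t\lim_N\,\langle E(\hat y)-D(\hat u)\rangle/N=0.$$

Now $D(\hat u)\le\min E\le E(\hat y)$. We also have $\psi_i^*(u_i^B)=u_i^Bs_i^B-\psi_i(s_i^B)$, and $\phi^*(z)=y\phi'(y)-\phi(y)$ when $y=g(z)$. Dominated convergence then shows that $\lim_N\langle D(\hat u)\rangle/N$ and $e_t$ have the same limit in $t$.

Finally, apply Eq. (8) to $\hat u$ and the optimal currents. The average link bracket tends to zero. By strict convexity, the optimal current in a random link differs from $\hat y_{ij}$ by an amount tending to zero in probability. ∎

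No joint law of a message at two different currents is ever needed. One generation costs a shear of $H_t$ and a one-dimensional convolution power.

We now turn to the case computed in Ref. [1], which we call the *Gaussian model*. It has fixed $c\ge3$, link cost $\phi(y)=y^2/2$, and hard constraints. The capacities have the Gaussian density $\rho$ with variance 1 and mean $m>0$. The prices are the negatives of the chemical potentials, $y_{ij}=u_i-u_j$, and

$$u_i=\frac1c\Big(\sum_j\mathcal A_{ij}u_j-\lambda_i\Big)_+.\tag{9}$$

We write $x_\pm=\max(\pm x,0)$. The letters $a$ and $C$ denote positive constants that may depend on $c$, $m$ and other fixed parameters.

On the tree, $u^B$ is the unique solution of Eq. (9) in $B$ that vanishes outside $B$. It is the increasing limit of the iteration of Eq. (9) from zero. It therefore increases with $B$, and is convex and nonincreasing in the capacities. Let $u=\sup_Bu^B$, and call the nodes of $S=\{i:u_i>0\}$ *saturated*. Fix a root $o$ and write $B_t=B_t(o)$. The error of the recursion after $t$ generations is

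$$\delta_t=u_o-u_o^{B_t}\ge0.$$

Let $Q=c-\mathcal A$, and let $G_U$ be the inverse of the restriction of $Q$ to $U$, extended by zeros. Its expansion in walks shows that the entries of $G_U$ increase with $U$. Comparison with the full tree gives

$$0\le G_U(i,j)\le K^{-\mathrm{dist}(i,j)},\qquad\|G_U\|\le(c-2\sqrt K)^{-1}.\tag{10}$$

The map $\lambda\mapsto u^B$ is continuous and piecewise linear. By Eq. (9), its Jacobian is almost everywhere $-G_U$, with $U=\{i:u_i^B>0\}$. Equation (9) also gives the identity

$$\sum_j\mathcal A_{oj}(u_o-u_j)^2=-2\lambda_ou_o+\sum_j\mathcal A_{oj}(u_j^2-u_o^2).\tag{11}$$

**Proposition 1.** *In the Gaussian model the following hold.*

*(a) For all large $R$ and every finite $U$, $P[\sum_{i\in U}u_i>R|U|]\le e^{-aR^2|U|}$.*

*(b) The error $\delta_t$ is nonincreasing in every capacity.*

*(c) On a uniformly random $c$-regular network, $\min E/N$ converges in probability to $\lim_te_t=-\frac12\langle\lambda_ou_o\rangle$. The empirical law of the currents converges to that on the tree.*

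*Proof.* (a) We use conservation of mass, as in Ref. [10]. Iterate Eq. (9) on the whole tree, starting from zero. The iterates $u^{(n)}$ increase to $u$, and their laws are the same at all nodes. The inequality $\langle u_o^{(n+1)}\rangle\ge\langle u_o^{(n)}\rangle$ gives

$$m\le\Big\langle\Big(\lambda_o-\sum_j\mathcal A_{oj}u_j^{(n)}\Big)_+\Big\rangle\le\Big((1+m^2)\,P[u_o^{(n+1)}=0]\Big)^{1/2}.$$

Hence $P[u_o^B=0]\ge P[u_o=0]\ge m^2/(1+m^2)$.

By Eq. (10), $\sum_{i\in U}u_i^B$ is a Lipschitz function of the capacities, with constant $C|U|^{1/2}$. Gaussian concentration for $U=\{o\}$, together with the atom at zero, bounds $\langle u_o^B\rangle$ uniformly in $B$. Concentration for general $U$ then gives the claim.

(b) For $t'>t$, the saturated set of $u^{B_{t'}}$ contains that of $u^{B_t}$. The Jacobian formula shows that $u_o^{B_{t'}}-u_o^{B_t}$ is nonincreasing in every capacity. Let $t'\to\infty$.

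(c) With probability tending to one, the network has spectral gap at least $a$ [15], $\sum_i\lambda_i\ge mN/2$, and $\|\lambda\|^2\le CN$. On this event let $u$ denote its optimal prices, and let $r=\lambda+Qu\ge0$ be the resources.

We have $r_i=0$ where $u_i>0$, and $r_i\le\lambda_i$ elsewhere. Since $\sum_ir_i=\sum_i\lambda_i$, the Cauchy–Schwarz inequality shows that $u$ vanishes on at least $aN$ nodes. The spectral gap then gives $\|w\|^2\le C\,w\cdot Qw$ for every $w$ vanishing on those nodes.

Put $\hat u_i=u_i^{B_t(i)}$ if $B_{t+1}(i)$ is a tree, and $\hat u_i=0$ otherwise. Let $\hat r=\lambda+Q\hat u$ and $w=u-\hat u$. The monotone iteration gives $0\le w\le u$, so $w\cdot r=0$. Therefore

$$\|w\|^2\le C\,w\cdot(r-\hat r)\le C\|w\|\,\|\hat r_-\|.$$

By the law of large numbers for local functions, $\|\hat r_-\|^2/N$ converges to its average on the tree. By (a), this average vanishes as $t\to\infty$. The local prices thus approximate the optimal prices in mean square, which proves convergence of the currents and of the energy. Averaging Eq. (11) identifies the limit with $-\frac12\langle\lambda_ou_o\rangle$ and with $\lim_te_t$. ∎

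Let $f_t(x)$ be the price at the vertex of a tree of $t$ generations whose ancestor is held at price $x\ge0$. Then $f_0=0$, and for $v\ge0$,

$$f_{t+1}(x)>v\iff\lambda<x-cv+\sum_{k=1}^Kf_{t,k}(v).\tag{12}$$

By induction, the slopes of $f_t$ lie in $[0,1/K]$. The functions $f_t$ increase to a limit $f$, which satisfies $f(x)\le f(0)+x/K$. By Proposition 1(a), $f(0)$ has all exponential moments. The root is saturated exactly when $\lambda_o<\lambda^*$, where $\lambda^*=\sum_{k=1}^cf_k(0)$ is independent of $\lambda_o$.

Errors reach the root only along saturated paths. Let $\tau_n$ be the probability that a given path of $n$ nodes is saturated. Harris's inequality states that decreasing events of independent variables are positively correlated. It gives $\tau_{n+k}\ge\tau_n\tau_k$, so

$$\kappa(m)=\lim_n\tau_n^{1/n}=\sup_n\tau_n^{1/n}$$

exists.

Call $i$ *$R$-saturated* if $u_i^{B_R(i)}>0$, and define $\tau_n^R$ and $\kappa_R$ in the same way. Exchanging suprema shows that $\kappa_R\uparrow\kappa$. The $R$-saturations of two sets at distance greater than $2R$ are independent. Hence $\tau^R_{j(n+2R)}\le(\tau_n^R)^j$, and

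$$\kappa_R^{\,n+2R}\le\tau_n^R\le\kappa_R^{\,n}.\tag{13}$$

**Proposition 2.** *In the Gaussian model, $1-2\sqrt m\le\tau_1\le\kappa\le c\,e^{1-m^2/2}$. All limit points of $\langle\delta_t\rangle^{1/t}$ lie in $[K\kappa/c,\kappa]$, and the smallest tends to 1 as $m\to0$.*

*Proof.* The resource at the root is $(\lambda_o-\lambda^*)_+$, and its mean is $m$. Since $\rho\le1$, Markov's inequality gives $P[\lambda_o\ge\lambda^*]\le\sqrt m+m/\sqrt m$. This is the bound on $\tau_1$.

A saturated path lies in a finite saturated cluster of some $u^B$. Summing Eq. (9) over that cluster shows that its total capacity is negative. At most $(ec)^k$ connected sets of $k$ nodes contain $o$. Hence $\tau_n\le\sum_{k\ge n}(ec)^ke^{-km^2/2}$, which bounds $\kappa$.

Let $S_t$ be the saturated set of $u^{B_t}$, and let $w=u-u^{B_t}\ge0$. Then $Qw=0$ on $S_t$, $Qw\le0$ on $S\cap B_t$, and $w=0$ outside $S$. Consequently

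$$\sum_jG_{S_t}(o,j^-)\,u_j\le\delta_t\le\sum_jG_{S\cap B_t}(o,j^-)\,u_j.\tag{14}$$

Here $j$ runs over the $cK^t$ nodes at distance $t+1$, and $j^-$ is the ancestor of $j$.

A term on the right is at most $K^{-t}u_j$, and it vanishes unless the path from $o$ to $j$ is saturated. Hölder's inequality gives $\langle\delta_t\rangle\le C_\epsilon\tau_{t+2}^{1-\epsilon}$ for every $\epsilon\in(0,1)$. This proves the upper bound.

On the left, $u_j\ge(\lambda_j)_-/c$, and $\lambda_j$ is independent of $S_t$. Also $G_{S_t}(o,j^-)\ge c^{-t-1}$ if the path to $j^-$ lies in $S_t$. This happens if its last $R$ nodes have negative capacities and the others are $R$-saturated. Harris's inequality and Eq. (13) give $\langle\delta_t\rangle\ge a(K\kappa_R/c)^t$. Letting $R\to\infty$ after taking roots proves the lower bound.

For small $m$ we use the factorization

$$G_U(o,i)=G_U(o,o)\prod_kG_{U\cap\mathbf T_k}(k,k).$$

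The product is over the nodes $k\ne o$ of the path to $i$, and $\mathbf T_k$ is the subtree with vertex $k$. If $U$ contains $k$ and the $l$ generations below it, the factor at $k$ is at least $b_l$. Here $b_0=1/c$ and $b_{l+1}=1/(c-Kb_l)$, so $b_l\uparrow1/K$.

Require these nodes to be $R$-saturated for every $k$ on the path except the last $R+l$, and require the latter to have negative capacities. Harris's inequality, followed by $R\to\infty$, gives

$$\liminf_t\langle\delta_t\rangle^{1/t}\ge Kb_l\,\tau_1^{\,c^{l+1}}.$$

Let $m\to0$ and then $l\to\infty$. ∎

To find the rate itself we use the closed equation. For $x,v\ge0$, put

$$p_t(x,v)=P[f_t(x)>v]=1-H_t(x-v,v).$$

Let $\Phi$ be the standard normal distribution function. Equation (12) gives

$$p_{t+1}(x,v)=\Big\langle\Phi\Big(x-m-cv+\sum_{k=1}^Kf_{t,k}(v)\Big)\Big\rangle.\tag{15}$$

The increasing limit $p(x,v)=P[f(x)>v]$ satisfies the same equation with $f$ in place of $f_t$. In particular, it is continuous. As shown below, the linearization about $p$ is

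$$(\mathcal Th)(x,v)=\int_0^\infty q(x,v,w)\,h(v,w)\,dw,\qquad q(x,v,w)=K\Big\langle\Phi'\Big(x-m-cv+w+\sum_{k=1}^{K-1}f_k(v)\Big)\Big\rangle.\tag{16}$$

The kernel is determined by $p$ alone. We work in the Banach space $X$ of continuous functions on $[0,\infty)^2$ with finite norm

$$\|h\|=\sup|h|/W,\qquad W(x,v)=\exp\big[v/2-(Kv-x)_+\big].$$

As in Ref. [1], let $\langle\phi\rangle_t$ be the average cost of a link joining two trees of $t$ generations.

**Theorem 2.** *Consider the Gaussian model with any $c\ge3$.*

*(a) The energy per node and the fraction of saturated nodes are real analytic in $m\in(0,\infty)$.*

*(b) The spectral radius of $\mathcal T$ is a simple eigenvalue $\Lambda=e^{-\gamma}$. The rate $\gamma(m)$ is real analytic and strictly increasing on $(0,\infty)$, with limits 0 and $\infty$ at the two ends.*

*(c) As $t\to\infty$,*

$$\langle\delta_t\rangle=[a_1(m)+o(1)]\,e^{-\gamma t},\qquad\langle\phi\rangle_\infty-\langle\phi\rangle_t=[a_2(m)+o(1)]\,e^{-\gamma t}.$$

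*Here $a_1(m)>0$ for every $m>0$, and $a_2$ has at most finitely many zeros in each interval $[m_0,\infty)$ with $m_0>0$.*

*Proof.* *Step 1: the recursion is a polynomial map of $X$.* A nonnegative variable $V$ satisfies $\langle g(V)\rangle=g(0)+\int_0^\infty g'(w)P[V>w]\,dw$. Applying this to each descendant in Eq. (15) gives $p_{t+1}=\mathcal F_m[p_t]$, where

$$\mathcal F_m[h](x,v)=\sum_{j=0}^K\binom Kj\int_{[0,\infty)^j}\Phi^{(j)}\Big(x-m-cv+\sum_iw_i\Big)\prod_{i=1}^jh(v,w_i)\,dw_i.\tag{17}$$

For real $s$ we have $|\Phi^{(j)}(s-m)|\le Ce^{-s_-}$, locally uniformly in complex $m$. If $s=x-cv+\sum_{i\le j}w_i$ and $j\le K$, then

$$s_-\ge(Kv-x)_+-\sum_i(w_i-v/K)_+.\tag{18}$$

Since $K\ge2$, direct integration gives

$$\int_0^\infty W(v,w)\,e^{(w-v/K)_+}\,dw\le4e^{v/(2K)}.\tag{19}$$

The $j$-linear form in Eq. (17) is therefore at most $C\exp[jv/(2K)-(Kv-x)_+]\le CW$ on the unit ball. So $\mathcal F_m$ is a bounded polynomial on $X$, analytic in $m$.

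The bound $f(x)\le f(0)+x/K$ gives $p\le Ce^{-(Kv-x)_+}$. Hence $p\in X$, $p=\mathcal F_m[p]$, and the derivative of $\mathcal F_m$ at $p$ is $\mathcal T$.

Moreover $p_t\to p$ in $X$. For large $v$, we have $(p-p_t)/W\le Ce^{-v/2}$. For bounded $v$, large $x$ and $t\ge1$, we have $p-p_t\le1-\Phi(x-m-cv)$. On compact sets, Dini's theorem applies.

*Step 2: the leading eigenvalue.* Equations (18) and (19), with $f_k(v)-v/K\le f_k(0)$, give

$$|\mathcal Th|\le C\|h\|\,e^{v/(2K)-(Kv-x)_+}\le C\|h\|\,e^{-v/4}\,W.$$

For bounded $v$, the kernel $q$ tends to zero as $x\to\infty$, uniformly in $w$. Thus $\mathcal Th/W$ vanishes at infinity, uniformly over the unit ball.

The operator $\mathcal T^2$ has the continuous, strictly positive kernel $q(x,v,w)q(v,w,z)$. For bounded $(x,v)$, this kernel is at most $Ce^{-w^2/4}$, which is integrable against $W(w,z)$. The Arzelà–Ascoli theorem shows that $\mathcal T^2$ is compact.

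Fix a nonzero, compactly supported $h_*\ge0$ in $X$. Since $\mathcal T^2h_*\ge ah_*$, the spectral radius $\Lambda^2$ of $\mathcal T^2$ is positive. By the Krein–Rutman theorem [16], a compact positive operator with positive spectral radius has nonnegative right and left eigenvectors at that radius. Call them $\chi$ and $\ell$.

Positivity of the kernel gives $\chi>0$ everywhere. On functions with $h/W$ vanishing at infinity, $\ell$ is a measure, and it is nonzero because $\ell=\Lambda^{-2}\ell\mathcal T^2$. Hence $\ell(h)>0$ for every nonzero $h\ge0$.

Suppose that $\mathcal T^2h=zh$ with $h\ne0$ and $|z|=\Lambda^2$. Then $\Lambda^2|h|\le\mathcal T^2|h|$, and applying $\ell$ forces equality. So $h$ has constant phase, which implies $z=\Lambda^2$ and $\ell(h)\ne0$. The eigenspace is therefore one-dimensional, and $\ell(\chi)>0$ excludes a Jordan block.

It follows that $\Lambda$ is a simple eigenvalue of $\mathcal T$, with eigenvectors $\chi$ and $\ell$. The rest of the spectrum lies in a smaller disk. We normalize by $\chi(0,0)=\ell(\chi)=1$.

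*Step 3: $\Lambda<1$.* Couple the models at different $m$ by shifting all capacities, and indicate $m$ by a superscript. The function $f^m(v)$ is nonnegative, convex and nonincreasing in $m$. For $m\ge m_0$ and $\eta>0$, this implies

$$0\le f^m(v)-f^{m+\eta}(v)\le\frac{2\eta}{m_0}\big[f^{m_0/2}(0)+v/K\big].$$

Insert this in the limiting form of Eq. (15), and bound $\Phi'$ by means of Eq. (18). Locally uniformly in $m$, we obtain

$$0\le p^m-p^{m+\eta}\le C\eta\,(1+v)\,e^{-(Kv-x)_+}.$$

Thus $m\mapsto p^m$ is locally Lipschitz in $X$.

For $h=p^m-p^{m+\eta}$, Taylor expansion of the fixed-point equation now gives $h=\mathcal Th+\eta b+O(\eta^2)$. The function $b=-(\partial_m\mathcal F_m)[p^m]$ is an average of $\Phi'$, so it is strictly positive. Applying $\ell$,

$$(1-\Lambda)\,\ell(h)=\eta\,\ell(b)+O(\eta^2)>0$$

for small $\eta$. Since $\ell(h)\ge0$, we conclude that $\Lambda<1$.

The operator $1-\mathcal T$ is therefore invertible. The implicit function theorem gives a locally unique analytic branch of fixed points. By continuity of $p^m$, this branch is $p^m$. So $\mathcal T$ depends analytically on $m$, and so do its isolated simple eigenvalue $\Lambda$ and the eigenvector $\chi$ [17].

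*Step 4: the leading mode is present.* Put $h_t=p-p_t$. Then $h_{t+1}=\mathcal T_th_t$, where $\mathcal T_t$ is the average of the derivative of $\mathcal F_m$ along the segment from $p_t$ to $p$. Each point of this segment is a family of tail probabilities. Hence $\mathcal T_t$ has the form (16) with a strictly positive kernel. Since $h_0=p>0$, every $h_t$ is strictly positive.

We have $\|\mathcal T_t-\mathcal T\|\le C\|h_t\|\to0$, so $\|h_t\|=O(\Lambda_1^t)$ for every $\Lambda_1>\Lambda$. Choose $\Lambda_1^2<\Lambda$. Iterating $h_{t+1}=\mathcal Th_t+O(\Lambda_1^{2t})$ gives

$$h_t=\alpha\Lambda^t\chi+O(\Lambda_2^t),\qquad\Lambda_2<\Lambda,\quad\alpha\ge0.\tag{20}$$

To see that $\alpha>0$, take $\Lambda_2<\Lambda_3<\Lambda$. Since $\Lambda^{-n}\mathcal T^nh_*\to\ell(h_*)\chi$, there is an $n$ such that $\mathcal T^nh_*>\Lambda_3^nh_*$ on the support of $h_*$. The same inequality holds for $\mathcal T_{t+n-1}\cdots\mathcal T_t$ whenever $t$ is at least some $t_0$. From $h_{t_0}\ge ah_*$ we get $h_{t_0+kn}\ge a\Lambda_3^{kn}h_*$ for all $k$. This rules out $\alpha=0$.

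*Step 5: node averages.* For a node with $c$ independent branches,

$$P[u>v]=\Big\langle\Phi\Big(-m-cv+\sum_{k=1}^cf_k(v)\Big)\Big\rangle.$$

Replacing $\Phi$ by $m\Phi-\Phi'$ gives the average of $\lambda\mathbf 1_{u>v}$. Expand these expressions as in Eq. (17). The estimates of Step 1 bound each multilinear term, on the unit ball, by

$$C\exp\big[cv/(2K)-(c-c/K)v\big]\le Ce^{-3v/4}.$$

Hence $P[u>0]$, $\langle u\rangle$, $\langle u^2\rangle$ and $\langle\lambda u\rangle$ are bounded, symmetric, multiaffine functions of the tails of the $c$ branches. They are also analytic in $m$. With Step 3 and Proposition 1(c), this proves (a).

Let $O$ be $u$, $u^2$ or $\lambda u$, and let the branches have depths $t_k\in\{t-1,t,t+1\}$. Equation (20) gives

$$\langle O\rangle_\infty-\langle O\rangle=\alpha\beta_O\sum_k\Lambda^{t_k}+o(\Lambda^t).\tag{21}$$

The coefficient $\beta_O$ is the derivative with respect to one branch, in the direction $\chi$. It is analytic in $m$. Moreover $\beta_u>0$, since it is an integral of $\Phi'$ against $\chi$. This proves the first expansion in (c), with $a_1=c\alpha\beta_u$.

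Proposition 2 now reads

$$K\kappa/c\le\Lambda\le\kappa\le c\,e^{1-m^2/2},\tag{22}$$

and it gives the limits of $\gamma$ at both ends. By Proposition 1(b), $\gamma$ is nondecreasing. Being analytic and nonconstant, it is strictly increasing. This completes (b).

*Step 6: the link energy.* Consider a link whose ends satisfy $u_1=f_1(u_2)$ and $u_2=f_2(u_1)$, where $f_1$ and $f_2$ have tails $p^{(1)}$ and $p^{(2)}$. For $s>0$, let $V$ solve $f_2(V+s)=V$. Then $P[V>v]=p^{(2)}(v+s,v)$, and $u_1-u_2>s$ exactly when $f_1(V)>V+s$. Therefore

$$P[u_1-u_2>s]=p^{(1)}(0,s)+\int_0^\infty p^{(2)}(v+s,v)\,\frac d{dv}p^{(1)}(v,v+s)\,dv.\tag{23}$$

Let $X^1$ be the space of functions that lie in $X$ together with both first derivatives. Since $W(v+s,v)W(v,v+s)\le e^{-v-s/2}$, Eq. (23) makes $\langle y^2\rangle$ a bounded, symmetric, biaffine function on $X^1$.

Differentiating Eq. (17) in $x$ only raises the order of $\Phi^{(j)}$. Differentiating in $v$ also requires the derivative of $h$ in its first argument. So $\mathcal F_m\circ\mathcal F_m$ is a bounded polynomial from $X$ to $X^1$, and $h_t=\alpha\Lambda^t\chi+o(\Lambda^t)$ holds in $X^1$. Equation (21) thus extends to $O=y^2$, with two branches. This is the second expansion in (c), with $a_2=\alpha\beta_{y^2}$.

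To locate the zeros of $a_2$, average Eq. (11) for $u^{B_t}$. The root has $c$ branches of depth $t$. Each neighbor has $K$ branches of depth $t-1$ and one of depth $t+1$. The link between them joins trees of depths $t$ and $t+1$. Comparing the coefficients of $\Lambda^t$,

$$(1+\Lambda)\,\beta_{y^2}=-2\beta_{\lambda u}+(K/\Lambda+\Lambda-c)\,\beta_{u^2}.\tag{24}$$

In particular $\beta_{y^2}$ is analytic. It remains to show that it is positive for all large $m$.

Since $\delta_t$ is nonincreasing in $\lambda_o$, we have $\langle\lambda_o\delta_t\rangle\le m\langle\delta_t\rangle$. Hence $\beta_{\lambda u}\le m\beta_u$.

Next, $\delta_t$ vanishes unless $\lambda_o<\lambda^*$, and

$$u_o^2-(u_o^{B_t})^2\ge u_o\delta_t\ge(\lambda^*-\lambda_o)\,\delta_t/c.$$

Condition on the other capacities and on $\lambda_o<\lambda^*$. The last two factors are both nonincreasing in $\lambda_o$, so they are positively correlated. Since $\rho$ is log-concave and $\lambda^*\ge0$, the conditional mean of $\lambda^*-\lambda_o$ is at least its value for $\lambda^*=0$. That value is asymptotic to $1/m$.

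Thus $\beta_{u^2}\ge\beta_u/(2cm)$ for large $m$. By Eq. (22), $1/\Lambda$ grows faster than any power of $m$. The right side of Eq. (24) is therefore positive for all large $m$. ∎

The asymptotic relaxation rate thus has no cusp at any positive mean capacity, and it tends to zero only at the satisfiability limit $m\to0$. The percolation transition suggested in Ref. [1] does exist, however, and it changes the recursion in a different way.

**Theorem 3.** *For the Gaussian model on the $c$-regular tree, $c\ge3$, there is an $m_c\in(0,\infty)$ with the following properties.*

*(a) For $m<m_c$, the saturated cluster of the root is infinite with positive probability. For $m\ge m_c$, it is almost surely finite. For $m>m_c$, its radius has an exponentially decaying tail.*

*(b) The error $\delta_t$ vanishes exactly when this cluster, possibly empty, lies in $B_t$. Thus the recursion almost surely finds the exact price of the root in finite time if and only if $m\ge m_c$.*

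*(c) At $m_c$, the fraction of saturated nodes is strictly less than $1/K$, and $\ln K\le\gamma(m_c)\le\ln c$.*

*Proof.* The function $\kappa$ is nonincreasing in $m$, and is the supremum of the continuous functions $(\tau_n^R)^{1/n}$. Hence $\{m>0:K\kappa>1\}$ is an open interval $(0,m_c)$. By Proposition 2, $0<m_c<\infty$.

*Below $m_c$.* We use the second moment method, as in Ref. [18]. Choose $R$ with $K\kappa_R>1$, and let $Z$ count the $R$-saturated paths from $o$ to distance $t$. Given one path, at most $cK^j$ paths have exactly $j$ nodes outside it. By independence and Eq. (13), such a pair is $R$-saturated with probability at most $\tau_{t+1}^R\kappa_R^{\,j-2R}$. Summing over $j$ and using Eq. (13) again,

$$\langle Z^2\rangle\le C\langle Z\rangle(K\kappa_R)^t\le C'\langle Z\rangle^2.$$

So $P[Z>0]\ge1/C'$ for all $t$, and the cluster is infinite with positive probability.

*At $m_c$.* Let $Z_t$ count the nodes of the saturated cluster at distance $t$. Since $K\kappa\le1$, the mean $\langle Z_t\rangle=cK^{t-1}\tau_{t+1}$ is bounded.

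Suppose that the cluster is infinite with probability $\theta>0$. Then a given branch contains an infinite saturated path from its vertex with some probability $\theta'>0$. Count the nodes of the cluster at distance less than $t$ that have two descending branches of this kind. Their number is at most $Z_t$. By Harris's inequality, its mean is at least

$$\theta'^2\sum_{s<t}\langle Z_s\rangle\ge t\,\theta\,\theta'^2.$$

This contradicts the bound on $\langle Z_t\rangle$.

*Above $m_c$.* Since $\langle Z_t\rangle\le c(K\kappa)^t$, it suffices to prove that $\kappa(m+\eta)<\kappa(m)$ for all $m,\eta>0$. We make local modifications, in the spirit of Ref. [19], using the prices as coordinates.

If a path is saturated at mean $m+\eta$, then by Eq. (9) all its prices exceed $\eta/c$ at mean $m$. We bound the probability of the latter event.

Label the path $1,\dots,n$ and condition on the capacities outside it. Let $\Sigma_k(v)$ be the sum of the responses $f(v)$ of the side branches at $k$. The path is saturated, with prices $(u_k)\in(0,\infty)^n$, exactly when

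$$\lambda_k=u_{k-1}+u_{k+1}+\Sigma_k(u_k)-cu_k,\qquad u_0=u_{n+1}=0.\tag{25}$$

The Jacobian is $-J$, where $J$ is tridiagonal, with diagonal entries $c-\Sigma_k'$ and off-diagonal entries $-1$. The slope bound on $f$ makes $J$ diagonally dominant by a margin of at least $1/2$. So the map is bi-Lipschitz, and the prices have density $\det J\prod_k\rho(\lambda_k)$ on $(0,\infty)^n$.

Changing one price $u_k$ affects only $\lambda_{k-1}$, $\lambda_k$ and $\lambda_{k+1}$. It changes $J_{kk}$ by at most 1. Since $0\le(J^{-1})_{kk}\le2$, it changes $\det J$ by a factor of at most 3.

Call a multiple $k$ of 3, with $k\le n-2$, *good* if $u_{k\pm1}$, $u_{k\pm2}$, $\Sigma_{k\pm1}(0)$ and $\Sigma_k(0)$ are all at most $R$. Condition on saturation of the path and on all its prices except that of a good $k$. The product $\rho(\lambda_{k-1})\rho(\lambda_k)\rho(\lambda_{k+1})$ is bounded below for $u_k<\eta/c$, and its integral over $u_k>0$ is at most 1. Hence $u_k<\eta/c$ has conditional probability at least some $\epsilon=\epsilon(R,\eta,m,c)>0$.

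Goodness does not involve the prices at multiples of 3, so the good indices can be treated one after another. The probability that at least $n/6$ indices are good and all prices exceed $\eta/c$ is then at most $(1-\epsilon)^{n/6}\tau_n(m)$.

Suppose instead that fewer than $n/6$ indices are good, with $n$ large. Each $\Sigma_k(0)$ is at most the sum of the prices of the side neighbors of $k$. So the prices on the path and its neighbors sum to at least $aRn$. By Proposition 1(a), this has probability at most $e^{-a'R^2n}$ for large $R$, with $a'$ independent of $R$. Choosing $R$ large,

$$\kappa(m+\eta)\le\max\big\{(1-\epsilon)^{1/6}\kappa(m),\;e^{-a'R^2}\big\}<\kappa(m).$$

This proves (a).

For (b), we may assume that $u_o>0$. If the cluster $U$ lies in $B_t$, uniqueness on $U$ gives $u_o=u_o^U\le u_o^{B_t}$, so $\delta_t=0$. Conversely, if $u$ and $u^{B_t}$ agree at a saturated node of $B_t$, Eq. (9) forces them to agree at all its neighbors. Agreement at $o$ therefore spreads through the cluster. It is impossible at a saturated node outside $B_t$.

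For (c), consider the saturation of $o$ and the saturation of a neighbor. Given $\lambda_o$, both events have nonincreasing, nonconstant probabilities. Applying Harris's inequality conditionally on $\lambda_o$ gives $\tau_2>\tau_1^2$. Thus $\tau_1<\kappa\le1/K$ at $m_c$.

Finally, Eq. (22) gives $\Lambda\le1/K$ at $m_c$, and $\Lambda>1/c$ below $m_c$. Continuity of $\Lambda$ completes the proof. ∎

In summary, the zero-temperature cavity recursion for convex flows closes on one function of two variables, which determines the energy and the distributions of prices and currents. For quadratic cost and Gaussian capacities, this turns equilibration into an eigenvalue problem. The recursion converges exponentially throughout the satisfiable phase, at a rate analytic in the available resources. Percolation of the saturated nodes separates exact termination from asymptotic convergence. At that threshold the mean error still shrinks asymptotically by a factor between $c-1$ and $c$ per generation.

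Several matters remain open. We have not evaluated $m_c$, or decided whether the energy amplitude $a_2$ ever vanishes. A zero or near-zero of $a_2$ would distort rates fitted over a few generations, and might explain the cusp seen in Ref. [1]. Our rates concern the recursion (2), not its two-parameter approximation, and Theorem 3 is proved on the tree. The closure applies to anharmonic and frictional costs and to bounded connectivity profiles, where the corresponding eigenvalue problem can now be posed. It relies on minimization in Eq. (2), and we know of no analogue at positive temperature.

---

[1] K. Y. M. Wong and D. Saad, Phys. Rev. E **74**, 010104(R) (2006); cond-mat/0509794.

[2] K. Y. M. Wong and D. Saad, Phys. Rev. E **76**, 011115 (2007); cond-mat/0609367.

[3] D. J. Aldous, Math. Oper. Res. **33**, 769 (2008).

[4] R. Biswas, W.-K. Chen, and A. Sen, arXiv:2410.15599.

[5] B. Hajek, Ann. Appl. Probab. **6**, 48 (1996); V. Anantharam and J. Salez, *ibid.* **26**, 305 (2016).

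[6] D. Dhar, P. Shukla, and J. P. Sethna, J. Phys. A **30**, 5259 (1997).

[7] C. C. Moallemi and B. Van Roy, IEEE Trans. Inf. Theory **56**, 2041 (2010).

[8] D. Gamarnik, D. Shah, and Y. Wei, Oper. Res. **60**, 410 (2012).

[9] P. Rebeschini and S. Tatikonda, J. Mach. Learn. Res. **20** (2019); arXiv:1611.07138.

[10] L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, Ann. Henri Poincaré **17**, 1677 (2016).

[11] A. Bou-Rabee, Y. Peres, and E. Sava-Huss, arXiv:2604.13968.

[12] A. Bou-Rabee and C. Panagiotis, arXiv:2609.02829.

[13] G. J. Minty, Proc. R. Soc. London A **257**, 194 (1960); R. T. Rockafellar, *Network Flows and Monotropic Optimization* (Wiley, New York, 1984).

[14] D. M. Topkis, Oper. Res. **26**, 305 (1978).

[15] J. Friedman, Mem. Am. Math. Soc. **195**, No. 910 (2008).

[16] M. G. Krein and M. A. Rutman, Usp. Mat. Nauk **3**(1), 3 (1948).

[17] T. Kato, *Perturbation Theory for Linear Operators* (Springer, Berlin, 1966), Chap. VII.

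[18] R. Lyons, Commun. Math. Phys. **125**, 337 (1989).

[19] M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).
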